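\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\DeclareMathOperator{\re}{Re}

\title{Local Error Contraction of SPRSF via Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse phase retrieval asks for a $k$-sparse vector in $\C^n$ given the moduli
of $m$ linear measurements. The SPRSF algorithm of Pinilla, Bacca and Arguello
takes hard thresholded gradient steps on a smoothed amplitude loss, and their
main theorem asserts linear convergence for complex Gaussian measurements.
This paper gives a short proof of that error bound from two elementary
inequalities and textbook concentration estimates. The proof covers the
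unmodified iteration and every step size in $(0,1)$. From an accurate initial
guess, it gives probability $1-2e^{-c_1m}$ with $\mathcal{O}(k\log(en/k))$
measurements. The statement has to be corrected, because it is false as
printed: the initial smoothing parameter must be small, and the initialization
needs its own failure probability and, for very small $k$, an extra logarithmic
factor in $m$. Counterexamples justify these corrections, and a guarantee for
the initialization is also proved.
\end{abstract}

\section{Introduction}

Detectors in optics and crystallography record the magnitude of a wave and lose
its phase. Phase retrieval (PR) is the task of reconstructing the signal from
such data. When the signal is sparse, this can be done with far fewer
measurements than unknowns.

Many sparse PR methods refine a spectral estimate by iterative hard
thresholding \cite{BD}. For real signals and the amplitude loss, linear
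convergence was established for SPARTA \cite{SPARTA}, and Chen and Maleki
\cite{CM} recently placed this type of analysis in a general framework. The
real case is helped by the fact that most measurement signs are exactly right
near the solution. In the complex case, the phases are wrong to first order.
Waldspurger \cite{W} dealt with this for alternating projections, and Gao, Sun,
Wang and Xu \cite{PAF} did so for a perturbed amplitude loss, both without
sparsity. For complex sparse signals, Dai, Lu and You \cite{DLY} study a
Newton-type method on the intensity loss.

Pinilla, Bacca and Arguello \cite{PBA} combined hard thresholding with the
smoothing scheme of Zhang and Chen \cite{ZC} to obtain SPRSF. Their main
result, Theorem~1 of \cite{PBA} (local error contraction), takes an initial
relative error $\delta$ from \cite{SPARTA}. It asserts that the relative error
after $t$ steps is at most $\delta(1-\eta)^t$, with probability $1-2e^{-c_1m}$,
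when $m\ge C_1k^2\log(mn)$. The argument in their Appendix~B has three gaps. It
removes the smoothing error by letting the smoothing parameter tend to zero,
although the quantity being bounded depends on that parameter. It uses an
estimate that needs $m\gtrsim n$. Finally, its contraction factor is at least
$2(|1-2\tau|+4\tau)\ge2$ for every step size $\tau$. We know of no repaired
proof.

This paper proves the bound by linearizing the gradient, with the smoothing
parameter treated as one more coordinate of the error. The printed statement
cannot be proved verbatim, since Section~\ref{sec:examples} refutes it.
Theorem~\ref{thm:main} obtains its conclusion and its probability from an
accurate initial guess, under one added hypothesis that restricts the initial
smoothing parameter. Theorem~\ref{thm:init} supplies the initial guess.

\section{Sparse Phase Retrieval Problem}

Let $x\in\C^n$ be a fixed nonzero vector that is $k$-sparse, meaning that it
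has at most $k$ nonzero entries. The data are $q_i=|a_i^Hx|$, $1\le i\le m$,
where the $a_i\sim\mathcal{CN}(0,I_n)$ are independent. Let $A$ be the matrix
with rows $a_i^H$. For $\mu>0$, the smoothed loss is
\[
g(z,\mu)=\frac1m\sum_{i=1}^m\Big(\sqrt{|a_i^Hz|^2+\mu^2}-q_i\Big)^2,
\]
and its Wirtinger gradient, normalized as in \cite{PBA}, is
\begin{equation}\label{eq:grad}
\partial g(z,\mu)=\frac2mA^Hr,\qquad
r_i=a_i^Hz\,\bigg(1-\frac{q_i}{\sqrt{|a_i^Hz|^2+\mu^2}}\bigg).
\end{equation}

We write $j=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The
error is measured by $d_r(z,x)=\min_\theta\|e^{-j\theta}z-x\|$. The vector
$u_\Theta$ equals $u$ on $\Theta$ and zero elsewhere. The letters $c,C$ denote
positive absolute constants that may change from line to line.

\section{Sparse Phase Retrieval Algorithm}

SPRSF has parameters $\tau,\gamma,\gamma_1\in(0,1)$ and $\mu_0>0$. From a
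$k$-sparse point $z^{(0)}$ it iterates
\begin{equation}\label{eq:alg}
z^{(t+1)}=\Hk\big(z^{(t)}-\tau\,\partial g(z^{(t)},\mu_t)\big),\qquad
\mu_{t+1}=\begin{cases}
\mu_t&\text{if }\|\partial g(z^{(t+1)},\mu_t)\|\ge\gamma\mu_t,\\
\gamma_1\mu_t&\text{otherwise.}
\end{cases}
\end{equation}
Here $\Hk(u)$ is a nearest $k$-sparse vector to $u$, with ties broken
arbitrarily. The first lemma linearizes the residuals $r_i$.

\begin{lemma}\label{lem:scalar}
Let $q,\mu>0$, $v\in\C$ and $r=(q+v)\big(1-q/\sqrt{|q+v|^2+\mu^2}\big)$. Then
\[
|r-\re v|\le4|v|\min\{1,|v|/q\}+4\mu\min\{1,\mu/q\}.
\]
\end{lemma}

\begin{proof}
In $\C\times\R=\R^3$, put $e_1=(1,0,0)$, $V=(v,\mu)$, $W=qe_1+V$ and
$N=W/\|W\|$. Then $r-\re v$ is the complex component of
\[
R=(\|W\|-q)N-V_1e_1=(\|W\|-q)(N-e_1)+\tfrac12\|W\|\,\|N-e_1\|^2e_1,
\]
where we used $\|W\|-W_1=\frac12\|W\|\|N-e_1\|^2$. The triangle inequality
gives $\big|\|W\|-q\big|\le\|V\|$ and $\max\{q,\|W\|\}\,\|N-e_1\|\le2\|V\|$.
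Since also $\|N-e_1\|\le2$,
\[
\|R\|\le2\|V\|\,\|N-e_1\|\le\frac{4\|V\|^2}{\max\{q,\|V\|\}}
\le\frac{4|v|^2}{\max\{q,|v|\}}+\frac{4\mu^2}{\max\{q,\mu\}}.\qedhere
\]
\end{proof}

\subsection{Initialization Stage}\label{sec:init}

The initial guess of \cite{PBA} is built as follows. Let $S_0$ index the $k$
largest scores $\frac1m\sum_iq_i^2|a_{il}|^2$, $1\le l\le n$. Let $I_0$ index
the $\lfloor3m/13\rfloor$ largest ratios $q_i/\|a_i\|$. Then
$z^{(0)}=\lambda_0\tilde x$, where $\lambda_0=(\frac1m\sum_iq_i^2)^{1/2}$ and
$\tilde x$ is a leading unit eigenvector of
\[
Y=\frac1m\sum_{i\in I_0}\sqrt{q_i}\,
\frac{a_{i,S_0}a_{i,S_0}^H}{\|a_{i,S_0}\|^2}.
\]
As in \cite{PBA}, the contraction argument uses only the sparsity of $z^{(0)}$
and the estimate
\begin{equation}\label{eq:init}
d_r(z^{(0)},x)\le\delta\|x\|.
\end{equation}

\subsection{Thresholded Gradient Stage}

When $\|x\|=1$ and $x^Hh$ is real, the gradient at $x+h$ will turn out to be
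close to $h+(x^Hh)x$. The next lemma shows that a thresholded step along this
vector contracts for every $\tau\in(0,1)$. Define
\begin{equation}\label{eq:rho}
\kappa=\big(\tau^{-2}+(1-\tau)^{-2}\big)^{-1/2},\qquad
\rho=\max\{1-\tau,|1-2\tau|\}+\kappa.
\end{equation}
Then $\rho<1$, because $\kappa<\min\{\tau,1-\tau\}$ and
$|1-2\tau|\le\max\{\tau,1-\tau\}$.

\begin{lemma}\label{lem:threshold}
Let $x,z$ be $k$-sparse with $\|x\|=1$, and put $h=z-x$ and $\alpha=x^Hh$. For
any $w\in\C^n$, every nearest $k$-sparse vector $z^+$ to
$u=z-\tau(h+\alpha x)+w$ satisfies
\[
\|z^+-x\|\le(\rho+\|h\|)\|h\|+2\|w\|.
\]
\end{lemma}

\begin{proof}
Since $u-x=\big((1-\tau)I-\tau xx^H\big)h+w$, we have
\[
\|u-x\|\le\max\{1-\tau,|1-2\tau|\}\|h\|+\|w\|.
\]
Let $S$ and $Z$ be the supports of $x$ and $z$. Off $S$ we have
$u=(1-\tau)h+w$, and off $Z$ we have $u=-\tau(1-\alpha)h+w$. Both $u_S$ and
$u_Z$ are $k$-sparse, and $|\alpha|\le\|h\|$, so
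\[
\|z^+-u\|\le\min\big\{(1-\tau)\|h_{S^c}\|,\ \tau\|h_{Z^c}\|\big\}
+\|h\|^2+\|w\|.
\]
As $h$ vanishes on $S^c\cap Z^c$, we have
$\|h_{S^c}\|^2+\|h_{Z^c}\|^2\le\|h\|^2$. The minimum is therefore at most
$\kappa\|h\|$. Adding the two displayed bounds proves the lemma.
\end{proof}

\subsection{Convergence Conditions}

\begin{theorem}[Local error contraction]\label{thm:main}
For each $\tau\in(0,1)$ there are constants $\delta_0,c_0,c_1,C_1>0$, depending
only on $\tau$, with the following property. Let $x\in\C^n\setminus\{0\}$ be
$k$-sparse and let $m\ge C_1k\log(en/k)$. With probability at least
$1-2e^{-c_1m}$, for all $\gamma,\gamma_1\in(0,1)$, all $\delta\in(0,\delta_0]$,
all $k$-sparse $z^{(0)}$ satisfying \eqref{eq:init}, and all $\mu_0>0$
satisfying
\begin{equation}\label{eq:mu}
\mu_0\le\delta\|x\|,\qquad
\omega^2:=\frac1m\sum_{i=1}^m\min\Big\{1,\frac{\mu_0^2}{q_i^2}\Big\}
\le c_0\gamma^2\frac{m}{m+n},
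\end{equation}
the iterates \eqref{eq:alg} obey
\begin{equation}\label{eq:main}
d_r(z^{(t+1)},x)\le\delta(1-\eta)^{t+1}\|x\|\qquad\text{for all }t\ge0,
\end{equation}
where $1-\eta=\max\{(1+\rho)/2,\gamma_1\}<1$.
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

Once $\tau$ and $\gamma_1$ are fixed, all constants are numerical. The sample
size $m\ge C_1k^2\log(mn)$ of \cite{PBA} is more than enough, and no lower
bound on the nonzero entries of $x$ is needed. Condition \eqref{eq:mu} is the
added hypothesis. Almost surely it holds for all sufficiently small $\mu_0$,
and $\omega$ can be computed from the data. For a deterministic $\mu_0$ with
$s=\mu_0^2/\|x\|^2\le1$, integration against the exponential law gives
\begin{equation}\label{eq:omega}
\E\omega^2\le s\big(2+\log(1/s)\big).
\end{equation}

In \cite{PBA}, estimate \eqref{eq:init} is quoted from \cite{SPARTA}, which
treats real signals and a different matrix $Y$. For completeness we prove it
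for the initialization actually used.

\begin{theorem}\label{thm:init}
Let $b\in(0,1]$ and $\delta\in(0,1)$. Suppose that $x$ has exactly $k$ nonzero
entries, each of modulus at least $b\|x\|/\sqrt k$. If
$m\ge C_2k(k+\log m)\log(mn)$, where $C_2=C_2(b,\delta)$, then the point of
Section~\ref{sec:init} satisfies \eqref{eq:init} with probability at least
$1-2/m$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

Theorem~\ref{thm:main} is uniform in $z^{(0)}$, so the two theorems apply to
the same measurements. For any $\delta\in(0,1)$, use both with
$\min\{\delta,\delta_0\}$ in place of $\delta$. The complete algorithm then
satisfies \eqref{eq:main} with probability at least $1-2/m-2e^{-c_1m}$. For
$k\ge\log m$, the sample size required is of order $k^2\log(mn)$.

\section{Advantages of the Proposed Approach}

The analyses in \cite{PBA,SPARTA,CM} follow \cite{BD} in restricting to a union
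of supports and paying a factor $2$ for thresholding. Even with the correct
linearization, that factor would confine the complex problem to
$\tau\in(1/2,3/4)$, which excludes the value $\tau=0.3$ used in the experiments
of \cite{PBA}. Lemma~\ref{lem:threshold} avoids the loss by comparing with two
supports at once. Comparison with the signal is the device of \cite{BD}, and
comparison with the current iterate is the usual route to descent of the loss
\cite{BE}. We have not seen them combined in this way.

Expanding the complex phase to first order, and setting aside the few
measurements where the expansion is poor, is the idea of Waldspurger
\cite[Section~3.1]{W}. Lemma~\ref{lem:scalar} performs the expansion in $\R^3$,
so the smoothing needs no separate analysis. It also keeps the linear term
itself, where \cite{W} bounds its size. That term is a sample covariance, and
so no concentration estimate for a nonlinear function of the iterate is needed.

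Finally, \cite{PBA} treats the update of $\mu_t$ in two further theorems,
through level sets, Lipschitz gradients and a fixed point argument. Here it
takes one implication, \eqref{eq:test} below: whenever the algorithm keeps
$\mu_t$, the smoothing error is already small compared with the current error.

\section{Counterexamples to the Printed Statement}\label{sec:examples}

In this section $k=1$, $x=e_1$, the numbers
$\tau,\gamma,\gamma_1,\delta,\eta\in(0,1)$ are fixed, and $m\to\infty$. Each
example eventually satisfies $m\ge C_1k^2\log(mn)$, for any given $C_1$.

\subsection*{Example 1: The Smoothing Parameter}

Fix any $\mu_0>0$ and put $p=\Prob(\mu_0/4\le q_1\le\mu_0/2)$. Let $n=Dm$,
where $D\ge128\gamma^2/((1-\delta)^2p)$ is a sufficiently large fixed integer.
With probability tending to one, three things hold. At least $pm/2$ of the
$q_i$ lie in $[\mu_0/4,\mu_0/2]$, we have $\frac\tau m\sum_iq_i^2<1$, and
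$\|A^Hr\|\ge\frac12\sqrt n\|r\|$ for all $r$. The last follows from
\eqref{eq:cov} below, applied to the columns of $A$.

Suppose that \eqref{eq:main} also holds. Then for $t\ge1$ we have
$z^{(t)}=\zeta_te_1$, with $|\zeta_t|\ge1-\delta$ and $|\zeta_t|\to1$. At
$(z^{(t)},\mu_0)$, each of the indices above has $|r_i|\ge(1-\delta)\mu_0/8$.
Hence
\[
\|\partial g(z^{(t)},\mu_0)\|\ge\sqrt{Dp/128}\,(1-\delta)\mu_0\ge\gamma\mu_0,
\]
and the smoothing parameter is never reduced. It follows that
\[
\frac{\zeta_{t+1}}{\zeta_t}\longrightarrow
1-\frac{2\tau}m\sum_iq_i^2\bigg(1-\frac{q_i}{\sqrt{q_i^2+\mu_0^2}}\bigg)
\in(-1,1),
\]
which contradicts $|\zeta_t|\to1$. So \eqref{eq:main} fails with probability
tending to one, from every initial point.

For $\mu_0\le1$ we have $p\ge c\mu_0^2$, so failure occurs once $\mu_0^2$
exceeds a constant multiple of $m/n$. By \eqref{eq:omega}, condition
\eqref{eq:mu} is thus sharp up to a logarithm when $n/m$ is large and fixed.

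\subsection*{Example 2: The Initialization}

Let $\mu_0$ be any function of $q_1,\dots,q_m$, and suppose that $S_0=\{l\}$
with $l\ne1$. Condition on all of $A$ except the phases of its first column. Up
to a global phase, the first entry of $\partial g(z^{(0)},\mu_0)$ is then a sum
of independent centered terms, with variance at most
\[
\nu=4m^{-2}\sum_iq_i^2(\lambda_0|a_{il}|+q_i)^2.
\]
If $\nu\to0$, the first entry of $z^{(1)}$ tends to zero in probability, and
\eqref{eq:main} fails at $t=0$. This happens in two situations.

First, let $n=2$ and condition on $|a_{11}|^2\in[\sqrt m,\sqrt m+1]$ and
$|a_{12}|^2\in[3\sqrt m,3\sqrt m+1]$. The two scores converge in probability to
$3$ and $4$, and $\nu\to0$. The complete algorithm therefore violates
\eqref{eq:main} with probability at least $ce^{-4\sqrt m}$. Thus the bound
$1-2e^{-c_1m}$ cannot include the initialization.

Second, let $n=\lfloor e^{m/C_1}/m\rfloor$. In probability, the row with the
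largest $q_i$ has $q_i^2\sim\log m$ and $\max_{l\ne1}|a_{il}|^2\sim m/C_1$. So
the largest score tends to infinity, while the first tends to $2$. With
probability tending to one, all columns have squared norm $\mathcal{O}(m)$,
which gives $\nu=\mathcal{O}(\log m/m)$. Thus the term $\log m$ in the factor
$k+\log m$ of Theorem~\ref{thm:init} cannot be deleted.

\section{Conclusion}

The local error contraction of SPRSF follows from a linearization in $\R^3$, a
thresholding inequality and standard Gaussian estimates. It holds for all step
sizes in $(0,1)$ with $\mathcal{O}(k\log(en/k))$ measurements, provided that
the initial smoothing parameter satisfies \eqref{eq:mu}. Some restriction of
this kind is necessary. The factor $k^2$ in the sample size and the lower bound
on the nonzero entries are used only to find the initial guess.

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

We use the standard covariance estimate
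\cite[Theorem~5.39 and Remark~5.40]{V} in the following form. Let
$\xi_1,\dots,\xi_p\in\R^d$ be i.i.d., with
$\|\langle\xi_i,u\rangle\|_{\psi_2}\le K$ for all unit vectors $u$. For
$p\le m$ and $0<s\le K^2$,
\begin{equation}\label{eq:cov}
\Prob\Big(\Big\|\sum_{i\le p}(\xi_i\xi_i^T-\E\xi_i\xi_i^T)\Big\|>sm\Big)
\le2\exp(Cd-cs^2m/K^4).
\end{equation}
The same holds for $\xi_i\xi_i^H$ in $\C^d=\R^{2d}$, because
$|\xi^Hu|^2=(\re\xi^Hu)^2+(\re\xi^H(ju))^2$.

By scaling $x,z,\mu$ together, assume $\|x\|=1$. Multiplying $a_i$ by a
unimodular number does not change $g$, so we may arrange that $a_i^Hx=q_i$.
Then $a_i=q_ix+a_i'$, where $a_i'$ is a standard complex Gaussian vector in
$x^\perp$ independent of $q_i$, and $q_i^2$ is exponential with mean one. These
vectors are i.i.d.\ and sub-Gaussian with $K\le C$, and
\begin{equation}\label{eq:moments}
\E a_ia_i^H=I,\qquad\E a_ia_i^T=xx^T,\qquad\text{hence}\qquad
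2\,\E\,a_i\re(a_i^Hh)=h+(h^Hx)x.
\end{equation}

\begin{lemma}\label{lem:gauss}
For each $\varepsilon\in(0,1)$ there are $\beta\in(0,1)$ and $c_1,C_1>0$ such
that, if $m\ge C_1k\log(en/k)$, the following hold with probability at least
$1-2e^{-c_1m}$, for all sets $\Theta$ with $|\Theta|\le3k$ and all $h$
supported on $\Theta$.
\begin{enumerate}
\item[(i)] $\|Ah\|\le2\sqrt m\|h\|$, and
$\|(Ah)_B\|\le\varepsilon\sqrt m\|h\|$ whenever $|B|\le3\beta m$.
\item[(ii)] $\big\|\big(\frac2mA^H\re(Ah)-h-(h^Hx)x\big)_\Theta\big\|
\le\varepsilon\|h\|$.
\item[(iii)] At most $2\beta m$ indices have $q_i^2\le\beta$, and
$\|A\|\le4\sqrt{m+n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\Theta$ and a set $B$ of rows. By \eqref{eq:cov} and \eqref{eq:moments},
outside an event of probability $4\exp(Ck-c\varepsilon^4m)$, both (ii) and
\[
\|(Ah)_B\|^2\le(|B|+\varepsilon^2m/2)\|h\|^2
\]
hold for all $h$ supported on $\Theta$. For (ii), note that
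$h\mapsto\xi\re(\xi^Hh)$ is the operator $\xi\xi^T$ when $\C^\Theta$ is viewed
as a real space.

There are at most $(en/k)^{3k}$ sets $\Theta$, and at most
$(e/(3\beta))^{3\beta m}$ sets $B$ with $|B|\le3\beta m$. Choose
$\beta\le\varepsilon^2/6$ so small that the second count is at most
$\exp(c\varepsilon^4m/2)$. A union bound, which also includes
$B=\{1,\dots,m\}$, gives (i) and (ii).

The count in (iii) follows from $\Prob(q_i^2\le\beta)\le\beta$ and Hoeffding's
inequality. Finally, a real standard Gaussian $m\times n$ matrix has norm at
most $2\sqrt m+\sqrt n$ with probability at least $1-2e^{-m/2}$
\cite[Corollary~5.35]{V}. Apply this to the real and imaginary parts of
$\sqrt2A$ before the rotation of its rows, which does not change $\|A\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:gauss}, with
\[
\varepsilon=(1-\rho)/262,\qquad\delta_0=\varepsilon\beta/2,\qquad
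c_0=(\varepsilon/64)^2.
\]
Let $z$ be any $k$-sparse vector with $d_r(z,x)\le\delta_0$, and let
$0<\mu\le\mu_0$. The gradient and the set of nearest $k$-sparse vectors commute
with a global phase, so we may assume $x^Hz\ge0$. Then $h=z-x$ has norm
$d_r(z,x)$, and $\alpha=x^Hh$ is real.

\medskip\noindent\emph{Linearization.}
Put $v=Ah$ and $B=\{i:|v_i|>\varepsilon q_i\}$. Each $i\in B$ has
$q_i^2\le\beta$ or $|v_i|^2>\varepsilon^2\beta$. By (iii) and (i),
\[
|B|\le2\beta m+4m\delta_0^2/(\varepsilon^2\beta)=3\beta m.
\]
Since $a_i^Hz=q_i+v_i$, Lemma~\ref{lem:scalar} and (i) give
\begin{equation}\label{eq:lin}
\|r-\re v\|\le4\varepsilon\|v\|+4\|v_B\|+4\sqrt m\,\omega\mu
\le\sqrt m\,(12\varepsilon\|h\|+4\omega\mu).
\end{equation}

\medskip\noindent\emph{One step.}
Let $z^+=\Hk(z-\tau\partial g(z,\mu))$, and let $\Theta$ be the union of the
supports of $x$, $z$ and $z^+$. Then $z^+$ is also a nearest $k$-sparse vector
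to $(z-\tau\partial g(z,\mu))_\Theta$. Write this vector as
$z-\tau(h+\alpha x)+w$. By (ii), the adjoint form of the first bound in (i),
and \eqref{eq:lin},
\[
\|w\|\le\varepsilon\|h\|+\frac4{\sqrt m}\|r-\re v\|
\le49\varepsilon\|h\|+16\omega\mu.
\]
As $\|h\|\le\varepsilon$, Lemma~\ref{lem:threshold} yields
\begin{equation}\label{eq:step}
d_r(z^+,x)\le(\rho+99\varepsilon)\,d_r(z,x)+32\,\omega\mu.
\end{equation}

\medskip\noindent\emph{The smoothing test.}
By (i) and \eqref{eq:lin}, $\|r\|\le4\sqrt m(\|h\|+\omega\mu)$. Hence (iii) and
\eqref{eq:mu} give
\[
\omega\|\partial g(z,\mu)\|
\le32\,\omega\sqrt{\frac{m+n}m}\,(\|h\|+\omega\mu)
\le\frac{\varepsilon\gamma}2(\|h\|+\omega\mu).
\]
Consequently,
\begin{equation}\label{eq:test}
\|\partial g(z,\mu)\|\ge\gamma\mu\quad\Longrightarrow\quad
\omega\mu\le\varepsilon\,d_r(z,x).
\end{equation}

\medskip\noindent\emph{Induction.}
Put $\Delta_t=\delta(1-\eta)^t\le\delta_0$. We claim that
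\[
d_r(z^{(t)},x)\le\Delta_t\qquad\text{and}\qquad
\omega\mu_t\le\varepsilon\Delta_t.
\]
For $t=0$ this follows from \eqref{eq:init}, $\mu_0\le\delta$ and
$\omega\le\varepsilon$. If it holds at $t$, then \eqref{eq:step} gives
\[
d_r(z^{(t+1)},x)\le(\rho+131\varepsilon)\Delta_t
=\tfrac{1+\rho}2\Delta_t\le\Delta_{t+1}.
\]
If the smoothing parameter is reduced, then
$\omega\mu_{t+1}\le\gamma_1\varepsilon\Delta_t\le\varepsilon\Delta_{t+1}$. If
it is kept, then \eqref{eq:test} at $(z^{(t+1)},\mu_t)$ gives
$\omega\mu_{t+1}\le\varepsilon\Delta_{t+1}$. This proves the claim, and with it
\eqref{eq:main}.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:init}}

\begin{proof}
We follow the two-stage plan of \cite{SPARTA}, finding the support and then the
direction. Assume $\|x\|=1$, let $S$ be the support of $x$, and let $\chi_i$ be
the indicator of $q_i^2\le2\log m$. With probability at least $1-1/m$, all
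$\chi_i$ equal one. For large $C_2$, the other exceptional events below have
total probability at most $1/m$. The index $i$ is dropped inside expectations.

\medskip\noindent\emph{Support and norm.}
We have $\E q^2|a_l|^2=1+|x_l|^2$, where $a_l$ is the $l$-th entry of a
sampling vector. By Cauchy--Schwarz,
$\E q^4|a_l|^{2p}\le\sqrt{4!\,(2p)!}\le5\cdot2^pp!$. Thus $X=\chi q^2|a_l|^2$
satisfies
\[
\big|\E X-1-|x_l|^2\big|\le7/m,\qquad
\E X^p\le\tfrac{p!}2\cdot40\,(4\log m)^{p-2}\quad(p\ge2).
\]
Under this moment condition, Bernstein's inequality \cite[Section~2.8]{BLM}
says that the mean of $m$ copies of $X$ deviates from $\E X$ by $s$ or more
with probability at most $2\exp(-ms^2/(80+8s\log m))$. Take $s=b^2/(4k)$ and a
union bound over $l$. Every score then differs from $1+|x_l|^2$ by less than
$b^2/(2k)$, so $S_0=S$. Also $|\lambda_0-1|\le\delta/2$ by \eqref{eq:cov}. It
remains to show $d_r(\tilde x,x)\le\delta/2$, which is trivial for $k=1$.

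\medskip\noindent\emph{Concentration of $Y$.}
Let $k\ge2$ and fix a small $\varepsilon<1/100$. The vectors
$u_i=\sqrt k\,a_{i,S}/\|a_{i,S}\|$ are uniform on the sphere of radius
$\sqrt k$ in $\C^S$, hence sub-Gaussian with $K\le C$. Let $J_i^\pm$ be the
indicator that $q_i/\|a_i\|$ exceeds the fixed level for which
$\E J^\pm=3/13\pm\varepsilon$. By Hoeffding's inequality,
$\sum_iJ_i^-\le|I_0|\le\sum_iJ_i^+$, and therefore
\[
Y^-\preceq kY\preceq Y^+,\qquad
Y^\pm=\frac1m\sum_i\chi_iJ_i^\pm\sqrt{q_i}\,u_iu_i^H.
\]
By \eqref{eq:cov} with $K=C(\log m)^{1/8}$, we have
$\|Y^\pm-\E Y^\pm\|\le\varepsilon$. Put $W=J^-\sqrt q$ and $M=\E Wuu^H$. Since
$\Prob(\chi J^\pm\ne J^-)\le2\varepsilon+m^{-2}\le3\varepsilon$,
Cauchy--Schwarz gives $\|\E Y^\pm-M\|\le C\sqrt\varepsilon$. Hence
$\|kY-M\|\le C\sqrt\varepsilon$.

\medskip\noindent\emph{Spectral gap.}
By invariance under the unitary maps of $\C^S$ that fix $x$, we have
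$M=\sigma_1xx^H+\sigma_2(I-xx^H)$ on $\C^S$. With $T=|u^Hx|^2$,
\[
\sigma_1=\E WT,\qquad\sigma_1+(k-1)\sigma_2=k\,\E W.
\]
The variable $T/k$ has the law $\mathrm{Beta}(1,k-1)$ and is independent of
$(\|a_S\|,\|a\|)$. Given these two norms, $W=T^{1/4}F(T)$ with $F$
nondecreasing. Nondecreasing functions of one variable are nonnegatively
correlated. Applying this to $T$ and $F(T)$, under the law reweighted by
$T^{1/4}$, and then averaging over the norms gives
\[
\sigma_1\ge\frac{\E T^{5/4}}{\E T^{1/4}}\,\E W
=\frac{5k}{4k+1}\,\E W\ge\frac{10}9\,\E W.
\]
Moreover $\E W\ge1/20$, because $\E J^-\ge1/5$ and $\Prob(q^2<1/10)\le1/10$.
Therefore $\sigma_1-\sigma_2=\frac k{k-1}(\sigma_1-\E W)\ge1/180$. Finally,
$\tilde x^HY\tilde x\ge x^HYx$ implies
\[
(\sigma_1-\sigma_2)\big(1-|x^H\tilde x|^2\big)\le2\|kY-M\|.
\]
Thus $d_r(\tilde x,x)^2\le2(1-|x^H\tilde x|^2)\le C\sqrt\varepsilon$, which is
at most $\delta^2/4$ when $\varepsilon$ is small enough in terms of $\delta$.
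\end{proof}

\begin{thebibliography}{99}
\bibitem{BD} T.~Blumensath, M.E.~Davies, Iterative hard thresholding for
compressed sensing, Appl. Comput. Harmon. Anal. \textbf{27}(3), 265 (2009)

\bibitem{SPARTA} G.~Wang, L.~Zhang, G.B.~Giannakis, M.~Ak\c{c}akaya, J.~Chen,
Sparse phase retrieval via truncated amplitude flow, arXiv:1611.07641 (2016)

\bibitem{CM} J.~Chen, A.~Maleki, Instance optimal sparse recovery from
nonlinear observations: a unified framework, arXiv:2609.02120 (2026)

\bibitem{W} I.~Waldspurger, Phase retrieval with random Gaussian sensing
vectors by alternating projections, IEEE Trans. Inf. Theory \textbf{64}(5),
3301 (2018); arXiv:1609.03088

\bibitem{PAF} B.~Gao, X.~Sun, Y.~Wang, Z.~Xu, Perturbed amplitude flow for
phase retrieval, arXiv:1904.10307 (2019)

\bibitem{DLY} L.~Dai, X.~Lu, J.~You, GraHTP: a provable Newton-like algorithm
for sparse phase retrieval, arXiv:2410.04034 (2024)

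\bibitem{PBA} S.~Pinilla, J.~Bacca, H.~Arguello, SPRSF: sparse phase retrieval
via smoothing function, arXiv:1807.09703 (2018)

\bibitem{ZC} C.~Zhang, X.~Chen, Smoothing projected gradient method and its
application to stochastic linear complementarity problems, SIAM J. Optim.
\textbf{20}(2), 627 (2009)

\bibitem{BE} A.~Beck, Y.C.~Eldar, Sparsity constrained nonlinear optimization:
optimality conditions and algorithms, arXiv:1203.4580 (2012)

\bibitem{V} R.~Vershynin, Introduction to the non-asymptotic analysis of random
matrices, arXiv:1011.3027 (2010)

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration
Inequalities: A Nonasymptotic Theory of Independence} (Oxford University Press,
2013)
\end{thebibliography}

\end{document}
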